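\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Sym}{\mathfrak{S}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\av}{av}

\title{The distance from $k$-color exchangeability to exchangeability has a linear threshold for sequences without ties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tripathi showed that a finite two-color exchangeable sequence need not be exchangeable. We study the largest total variation distance between a $k$-color exchangeable sequence of length $n$ and the exchangeable laws. It equals $1-1/n!$ for $k=2$, and $1/2$ for $(2n+1)/3<k\le n$. For sequences whose entries are almost surely distinct, it tends to $1$ if and only if $k=o(n)$. The main step is an inequality on the symmetric group: a nonnegative function has at least a fixed fraction, depending only on $c>0$, of its squared norm on Young diagrams with at most $\lceil cn\rceil$ rows.
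\end{abstract}

\section{Introduction}

A random sequence $\xi=(\xi_1,\dots,\xi_n)$ in a Polish space $S$ is called \emph{exchangeable} when no permutation of the coordinates changes its law. This symmetry goes back to de Finetti, and it can be characterized by a reverse martingale property of the empirical measures~\cite{Kal}. In completing the proof of that characterization, Bladt and Shaiderman~\cite{BS} also considered a weaker symmetry, in which the values are seen only through two colors. We use their definition with any number $k\ge2$ of colors. Write $[k]=\{1,\dots,k\}$.

\begin{definition}[$k$-color exchangeability]
The sequence $\xi$ is \emph{$k$-color exchangeable} if $f(\xi)=(f(\xi_1),\dots,f(\xi_n))$ is exchangeable for every measurable $f:S\to[k]$.
\end{definition}

Bladt and Shaiderman asked whether two colors force exchangeability~\cite[Question 2.6]{BS}. Tripathi~\cite{Tri} showed that they do not, by an example on $\{-1,0,1\}$ for every $n\ge2$. His examples lie within total variation distance $1/4$ of their symmetrizations. They therefore leave open how badly the implication can fail, and how much is gained by using more colors.

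Let $P$ be the law of $\xi$, and put
\[
d(\xi)=\inf_Q\,\sup_E|P(E)-Q(E)|,
\]
where $Q$ runs over the exchangeable laws on $S^n$. For $x\in S^n$ and $\sigma$ in the symmetric group $\Sym_n$, write $x\sigma=(x_{\sigma(1)},\dots,x_{\sigma(n)})$. Let $\bar P$ be the average of the laws of the $n!$ sequences $\xi\sigma$, and let $h=dP/d\bar P$. Since $h\le n!$, every sequence satisfies $d(\xi)\le1-1/n!$.

Let $D(n,k)$ be the supremum of $d(\xi)$ over all Polish spaces and all $k$-color exchangeable sequences of length $n$. Let $D^*(n,k)$ be the same supremum over sequences \emph{without ties}, that is, with almost surely distinct entries. Both vanish for $k>n$ (Section~\ref{sec:general}).

\begin{theorem}\label{thm:bounds}
Let $2\le k\le n$.
\begin{enumerate}
\item[(a)] $D(n,2)=D^*(n,2)=1-1/n!$, and this value is attained. Among two-color exchangeable sequences in $\{-1,0,1\}$, the supremum of $d(\xi)$ is $1-\Theta(\sqrt n\,4^{-n/3})$ as $n\to\infty$.
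\item[(b)] $D^*(n,k)\ge1-2^{-\lfloor n/k\rfloor}$, and
\[
\Big(\frac{k}{2n}\Big)^n\le 1-D(n,k)\le\Big(\frac{16k\log_2k}{n}\Big)^n .
\]
\item[(c)] If $k>(n+1)/2$, then $D(n,k)\le\dfrac{n-1}{2k-2}$. If $k>(2n+1)/3$, then $D(n,k)=D^*(n,k)=1/2$.
\end{enumerate}
\end{theorem}

Part (b) gives $-\log(1-D(n,k))\sim n\log(n/k)$ for $k\le n^{1-\varepsilon}$, where $\varepsilon>0$ is fixed. It also shows that with $o(n)$ colors a sequence can be nearly singular to every exchangeable law. Our main result is a converse, which needs a restriction on ties.

\begin{theorem}\label{thm:threshold}
For every $c\in(0,1]$ there is $K(c)<\infty$ with the following property. Let $\xi$ be a $k$-color exchangeable sequence of length $n$ with $k\ge cn$. Suppose that almost surely at most $k/2$ values occur more than once in $\xi$. Then
\[
\int h^2\,d\bar P\le K(c)\qquad\text{and}\qquad d(\xi)\le1-\frac1{K(c)}.
\]
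Consequently, for $2\le k_n\le n$, we have $D^*(n,k_n)\to1$ if and only if $k_n/n\to0$.
\end{theorem}

By the Cauchy--Schwarz inequality, a test that has level $\alpha$ under all exchangeable laws rejects such a sequence with probability at most $\sqrt{K(c)\alpha}$, whatever the length. For $k=o(n)$, a test whose level tends to zero can reject with probability one.

The closest earlier methods come from design theory. A random permutation is $k$-color exchangeable when its law is a weighted $\lambda$-transitive set, in the sense of Martin and Sagan~\cite{MS}, for all $\lambda$ with at most $k$ parts. The translation of such conditions into representation theory is theirs. The two bounds in Theorem~\ref{thm:bounds}(c) adapt arguments for binary orthogonal arrays: the eigenvalue bound of Friedman and Bierbrauer~\cite{Fri,Bie}, and the bound at strength $2n/3$ of Fon-Der-Flaass and Khalyavin~\cite{FDF,Kha}. The analogy does not extend to Theorem~\ref{thm:threshold}. For every $c<1/2$, duals of good linear codes give $\lfloor cn\rfloor$-wise independent laws carried by an exponentially small fraction of $\{0,1\}^n$.

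We begin with two colors in Section~\ref{sec:two}. Sections~\ref{sec:general} and~\ref{sec:many} prove parts (b) and (c) of Theorem~\ref{thm:bounds}, and Section~\ref{sec:linear} proves Theorem~\ref{thm:threshold}.

\section{Case $k=2$}\label{sec:two}

Let $\mathbb T=\mathbb R/\mathbb Z$, and let $\xi$ have the Haar distribution on the compact group
\[
G=\{x\in\mathbb T^n:\ x_1+2x_2+\dots+nx_n=0\}.
\]
The projection of $G$ to any $n-1$ coordinates is onto, so any $n-1$ entries of $\xi$ are independent and uniform. For a Borel set $A$, the probability that $\xi_i\in A$ for all $i\in I$ therefore depends only on $|I|$; note that there is only one set $I$ of size $n$. By inclusion--exclusion, $\xi$ is two-color exchangeable.

The annihilator of $G$ is $\mathbb Z\cdot(1,\dots,n)$. If $a\in\mathbb Z^n$ is not proportional to $(1,\dots,n)$, then all nontrivial Fourier coefficients of the law of $a\cdot\xi$ vanish. Thus $a\cdot\xi$ is uniform, and in particular almost surely nonzero. It follows that $\xi$ has no ties, and that it lies almost surely in
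\[
E=\{x\in G:\ x\sigma\notin G\text{ for all }\sigma\ne\mathrm{id}\}.
\]
The $n!$ rearrangements of $E$ are disjoint, so $Q(E)\le1/n!$ for every exchangeable $Q$. Hence $d(\xi)=1-1/n!$.

\subsection{Three symbols}

We need one tool for each direction. Both will be used again for general $k$. Put
\[
W(\xi)=\int\max_\sigma h(x\sigma)\,\bar P(dx).
\]
For finite $S$ this is $\sum_x\max_\sigma P(x\sigma)$.

\begin{fact}\label{fact:envelope}
$d(\xi)\le1-1/W(\xi)$.
\end{fact}

\begin{proof}
The law $Q$ with $\bar P$-density $\max_\sigma h(x\sigma)/W(\xi)$ is exchangeable, and $Q\ge P/W(\xi)$.
\end{proof}

\begin{fact}\label{fact:sparse}
Let $\Omega\subset S^n$ be an orbit of $\Sym_n$. Let $E_1,\dots,E_M$ be subsets of $\Omega$, some subfamily of which partitions $\Omega$. Then there is a sequence $\xi$ in $\Omega$ with $P(E_i)=|E_i|/|\Omega|$ for all $i$ and $d(\xi)\ge1-M/|\Omega|$.
\end{fact}

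\begin{proof}
This is Carath\'eodory's argument. The nonnegative solutions of the $M$ equations form a nonempty polytope of probability measures. A vertex has at most $M$ atoms, and an exchangeable law gives each of them mass at most $1/|\Omega|$.
\end{proof}

Let $S=\{-1,0,1\}$. Every nonconstant two-coloring separates one symbol from the other two. So $\xi$ is two-color exchangeable exactly when, for each symbol, the set of its positions is uniform given its size. Take for $\Omega$ an orbit whose symbol counts $n_{-1},n_0,n_1$ differ by at most one. Apply Fact~\ref{fact:sparse} to the events that specify the set of positions of one symbol. We get a two-color exchangeable sequence with
\[
1-d(\xi)\le\frac1{|\Omega|}\sum_a\binom n{n_a}
=\sum_{a<b}\binom{n_a+n_b}{n_a}^{-1}=O(\sqrt n\,4^{-n/3}).
\]

Conversely, let $\xi$ be any two-color exchangeable sequence in $S$, and let $N_a$ count the symbol $a$ in $\xi$. Consider the words $x$ in which $a$ is a most frequent symbol and occurs $j\ge n/3$ times. Each satisfies $\max_\sigma P(x\sigma)\le\mathbb P(N_a=j)/\binom nj$. The count of a second symbol lies between $n-2j$ and $j$, and $\binom li\le2^l/\sqrt{l+1}$ for all $l,i$. So there are at most
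\[
\binom nj(3j-n+1)\frac{2^{n-j}}{\sqrt{n-j+1}}
\]
such words. With $u=j-n/3$ we have $(n-j+1)(u+1)\ge2n/3$. Summing over $a$ and $j$ gives
\[
W(\xi)\le\frac{3\cdot4^{n/3}}{\sqrt{2n/3}}\ \sup_{u\ge0}\,(3u+1)\sqrt{u+1}\;2^{-u}=O(4^{n/3}/\sqrt n).
\]
Fact~\ref{fact:envelope} completes the proof of Theorem~\ref{thm:bounds}(a).

\section{Case of general $k$}\label{sec:general}

If $\xi$ is $k$-color exchangeable, then
\begin{equation}\label{eq:color}
P\{x:f(x)=y\}=\bar P\{x:f(x)=y\}
\end{equation}
for all measurable $f:S\to[k]$ and all $y\in[k]^n$. Our upper bounds on $d(\xi)$ all start from this identity. Let $t(x)$ be the number of values that occur more than once in $x$.

\begin{fact}\label{fact:finite}
Fix $n$ and $k$. An upper bound on one of the quantities
\[
W(\xi),\qquad \int h^2\,d\bar P,\qquad \int_{\{t\le k/2\}}h^2\,d\bar P
\]
that holds for all $k$-color exchangeable sequences in finite spaces also holds in every Polish space.
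\end{fact}

\begin{proof}
Take finite-valued measurable maps $\phi_j$ on $S$ whose $\sigma$-fields increase and together generate the Borel $\sigma$-field. Each $\phi_j(\xi)$ is $k$-color exchangeable. Its density with respect to its symmetrization, read as a function on $S^n$, is the $\bar P$-conditional expectation of $h$ given $\phi_j(x)$. These densities are bounded by $n!$, and they converge to $h$ almost everywhere by the martingale convergence theorem. Also, for each $x$ we have $t(\phi_j(x))=t(x)$ for all large $j$. Now use dominated convergence.
\end{proof}

\begin{lemma}\label{lem:envelope}
If $\xi$ is $k$-color exchangeable, then $W(\xi)\le L^n$, where $L=\lceil n/(k-1)\rceil$.
\end{lemma}

\begin{proof}
We may take $S$ finite. For each $U\subset S$ with $1\le|U|\le n$, fix $f_U:U\to[k-1]$ with fibers of size at most $L$. For $U'\subset U$ and $y\in[k-1]^n$, the event $\{x\in(U')^n:f_U(x)=y\}$ is of the form in \eqref{eq:color}: give the color $k$ to $S\setminus U'$. By inclusion--exclusion over $U'$, the laws $P$ and $\bar P$ agree on
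\[
E(U,y)=\{x:\ \{x_1,\dots,x_n\}=U,\ f_U(x)=y\}.
\]
These events partition $S^n$, and each has at most $L^n$ points. For $x\in E(U,y)$ and any $\sigma$,
\[
P(x\sigma)\le P(E(U,y\sigma))=\bar P(E(U,y\sigma))=\bar P(E(U,y)).
\]
Maximize over $\sigma$ and sum over $x$.
\end{proof}

For $k>n$ we have $L=1$, so $D(n,k)=0$ by Fact~\ref{fact:envelope}. For $2\le k\le n$ we have $L\le(n+k-2)/(k-1)\le2n/k$, so $1-D(n,k)\ge(k/2n)^n$.

For the opposite bound, let $q=\lceil n/\log_2k\rceil\le n$. The set $[q]^n$ has $\binom{n+q-1}{n}\le4^n$ orbits, so some orbit $\Omega$ has at least $(q/4)^n$ points. The events $\{x\in\Omega:f(x)=y\}$, with $f:[q]\to[k]$ and $y\in[k]^n$, number at most $k^qk^n\le k2^nk^n\le(4k)^n$. Fact~\ref{fact:sparse} gives a sequence whose $k$-colorings have the same laws as those of a uniform point of $\Omega$. It is therefore $k$-color exchangeable, and
\[
1-d(\xi)\le(16k/q)^n\le(16k\log_2k/n)^n .
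\]

\subsection{An example without ties}\label{sec:gauss}

Let $Z_1,\dots,Z_n$ be independent standard Gaussian vectors in $\mathbb R^k$. Choose $r=\lfloor n/k\rfloor$ disjoint blocks of $k$ indices. Let $E$ be the event that the vectors of every block have positive determinant, and let $\xi$ be $Z$ conditioned on $E$. This sequence has no ties. Its blocks are independent, and each has density $1+\sgn\det$ with respect to the Gaussian law.

On bounded measurable functions, consider the multilinear form
\[
\Lambda(g_1,\dots,g_k)=\E\Big[\sgn\det(Z_1,\dots,Z_k)\prod_{i=1}^kg_i(Z_i)\Big].
\]
It is alternating. It vanishes when some $g_i$ is constant, as the substitution $Z_i\mapsto-Z_i$ shows. Let $g_i$ be the indicator of $\{f=y_i\}$ for a $k$-coloring $f$. If two of the colors $y_i$ agree, then $\Lambda=0$. Otherwise $g_1+\dots+g_k=1$, and replacing $g_1$ by this sum shows again that $\Lambda=0$. Thus $f(\xi)$ has the law of $f(Z)$, and $\xi$ is $k$-color exchangeable.

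Choose one transposition in each block. The images of $E$ under the $2^r$ products of these transpositions are disjoint, so $Q(E)\le2^{-r}$ for every exchangeable $Q$. Hence $d(\xi)\ge1-2^{-r}$. This completes the proof of Theorem~\ref{thm:bounds}(b).

\section{Case $k>(n+1)/2$}\label{sec:many}

From here on we bound $d(\xi)$ through the second moment of $h$.

\begin{fact}\label{fact:chi}
If $\int h^2\,d\bar P\le K$ with $K\ge2$, then $d(\xi)\le1-1/K$.
\end{fact}

\begin{proof}
We have $\min(h,1)\ge2h/K-h^2/K^2$. Hence $1-d(\xi)\ge\int\min(h,1)\,d\bar P\ge1/K$.
\end{proof}

Give the real functions on $\Sym_s$ the inner product $\langle u,v\rangle=\sum_\sigma u(\sigma)v(\sigma)$ and the action $(R_gv)(\sigma)=v(\sigma g)$. This space is the orthogonal sum of its isotypic components $V_\lambda$, indexed by the Young diagrams $\lambda$ with $s$ boxes. Let $\Pi_r$ be the orthogonal projection onto the sum of those $V_\lambda$ for which $\lambda$ has at most $r$ rows. In particular, $\Pi_1$ projects onto the constants.

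For $B\subset[s]$, let $\Sym_B$ be the group of permutations that fix every point outside $B$. Call $v$ \emph{alternating on $B$} if $R_gv=\sgn(g)v$ for all $g\in\Sym_B$. We use three standard facts, for which see~\cite[Chapter 2]{Sag} and~\cite[Chapter 3]{Dia}.
\begin{enumerate}
\item[(R1)] The range of $\Pi_r$ is spanned by the indicators of the sets $\{\sigma:f\circ\sigma=y\}$ with $f,y:[s]\to[r]$. Indeed, these are the matrix coefficients of the permutation representation on $[r]^s$. By Young's rule, its constituents are exactly the diagrams with at most $r$ rows.
\item[(R2)] If $\lambda$ has at least $r$ rows, then $V_\lambda$ is spanned by functions each of which is alternating on some set of size $r$. Indeed, the irreducible representation is spanned by polytabloids, and each of these is alternating on its first column.
\item[(R3)] If $\mu$ is a class function, then $\sum_g\mu(g)R_g$ acts on each $V_\lambda$ as a scalar. For the sum of all transpositions, the scalar is the sum of $j-i$ over the boxes of $\lambda$, where $i$ is the row of the box and $j$ is its column.
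\end{enumerate}

Now let $S$ be finite. The \emph{cell} of $x\in S^n$ consists of the words obtained by permuting those entries of $x$ whose value occurs only once. The cells partition $S^n$, and $\bar P$ is constant on each. If $x$ has $s$ values that occur once and $t$ values that are repeated, then
\begin{equation}\label{eq:st}
s+2t\le n.
\end{equation}
Numbering the $s$ single values and their positions identifies the cell with $\Sym_s$, viewed as the bijections from positions to values.

\begin{lemma}\label{lem:cell}
Let $\xi$ be $k$-color exchangeable, and restrict $h$ to a cell of positive $\bar P$-measure with parameters $s,t$. If $s\ge1$ and $k\ge t+2$, then $\Pi_{k-t-1}h=1$. If $s=0$ and $k\ge t+1$, then $h=1$.
\end{lemma}

\begin{proof}
Let $x$ be in the cell. Let $U$ be its set of single values, and let $J$ be the set of their positions. Suppose $s\ge1$, and fix $f:U\to[k-t-1]$ and $y:J\to[k-t-1]$. For $U'\subset U$, consider the event
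\[
\{x':\ x'_i=x_i\text{ for }i\notin J,\quad x'_i\in U'\text{ and }f(x'_i)=y_i\text{ for }i\in J\}.
\]
It is of the form in \eqref{eq:color}. To see this, color $U'$ by $f$, give each repeated value of $x$ a new color of its own, and use the last color for all other values.

By inclusion--exclusion over $U'$, the laws $P$ and $\bar P$ agree on the set of $x'$ in the cell with $f(x'_i)=y_i$ for all $i\in J$. By (R1), $\Pi_{k-t-1}(h-1)=0$. If $s=0$, the cell is the single point $x$, and it is an event of the form in \eqref{eq:color} with $t+1$ colors.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounds}(c)]
By Fact~\ref{fact:finite}, it is enough to bound the second moment for finite $S$. Fix a cell of positive $\bar P$-measure and write $\av$ for the average over it. Put $X=h-1$ and $r=k-t$. By \eqref{eq:st},
\[
2r-s\ge2k-n\ge2,
\]
so Lemma~\ref{lem:cell} applies. It gives $X=0$ unless $2\le r\le s$, which we now assume. Then $\av X=0$, and $X$ lies in the sum of the $V_\lambda$ with at least $r$ rows.

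Such a diagram can be built from a column of $r$ boxes by adding $s-r$ boxes one at a time, and the $i$th added box lies in one of the first $i+1$ columns. Hence the scalar in (R3) is at most
\[
-\binom r2+\binom{s-r+1}2=-\frac{s(2r-s-1)}2 .
\]
Since $h\ge0$, summing over the transpositions $\tau$ gives
\[
0\le\sum_\tau\av(h\,R_\tau h)\le\binom s2-\frac{s(2r-s-1)}2\av X^2 .
\]
Therefore
\[
\av h^2=1+\av X^2\le1+\frac{s-1}{2r-s-1}\le1+\frac{n-1}{2k-n-1}=\frac{2k-2}{2k-n-1}.
\]
The last quantity is at least $2$ because $k\le n$. Averaging over the cells and using Fact~\ref{fact:chi}, we get $D(n,k)\le(n-1)/(2k-2)$.

Suppose now that $3k>2n+1$, which implies $2k>n+1$. By \eqref{eq:st}, $3r-2s\ge3k-2n\ge2$. So any three $r$-subsets of $[s]$ have two points in common. A product of three functions, each alternating on an $r$-set, thus changes sign under some transposition, and its average is zero. By (R2), $\av X^3=0$. Since $X\ge-1$,
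\[
0\le\av\big[(X+1)(X-1)^2\big]=1-\av X^2 .
\]
Hence $\int h^2\,d\bar P\le2$, and $D(n,k)\le1/2$. The example of Section~\ref{sec:gauss} gives $D^*(n,k)\ge1/2$.
\end{proof}

\section{Case $k\ge cn$}\label{sec:linear}

Lemma~\ref{lem:cell} reduces Theorem~\ref{thm:threshold} to the following inequality.

\begin{theorem}\label{thm:fourier}
For every $c\in(0,1]$ there is $K_0(c)<\infty$ such that
\[
\|h\|^2\le K_0(c)\,\|\Pi_rh\|^2
\]
for all integers $n\ge1$ and $r\ge cn$ and all functions $h:\Sym_n\to[0,\infty)$.
\end{theorem}

For $I\subset[n]$, define the orthogonal projections
\[
M_I=\frac1{|I|!}\sum_{g\in\Sym_I}R_g,\qquad
A_I=\frac1{|I|!}\sum_{g\in\Sym_I}\sgn(g)R_g .
\]
We fix constants that depend only on $c$; logarithms are natural. Choose an integer $m\ge2$, and then an integer $N\ge1$, such that with $b=(N+1)m$,
\begin{equation}\label{eq:const}
(c/2)^m\ge\frac8{m!},\qquad \frac{2m\log b}{N}\le\frac1{m!}.
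\end{equation}
Put $\eta=(8\,m!\,b!)^{-2}$ and $n_0=\max\{2mb,\lceil2m/c\rceil\}$.

Every $h\ge0$ satisfies $\|\Pi_1h\|^2=(\sum_\sigma h(\sigma))^2/n!\ge\|h\|^2/n!$. So for $n<n_0$ the inequality of Theorem~\ref{thm:fourier} holds with constant $n_0!$. We assume $n\ge n_0$ until the end of its proof. Set
\[
T=\binom nb^{-1}\sum_{|C|=b}M_C=\sum_\tau\mu(\tau)R_\tau,\qquad
A=\binom nm^{-1}\sum_{|I|=m}A_I .
\]
Here $\mu$ is a probability measure with $\mu(\tau)=\mu(\tau^{-1})$ and $\mu(\mathrm{id})=1/b!$. Both $T$ and $A$ are positive semidefinite contractions. By (R3), they act as scalars on each $V_\lambda$, so they commute with $\Pi_r$ and with every $R_g$.

Call $v$ a \emph{near-eigenvector} if $v\ge0$, $\|v\|=1$, and $\|Tv-\rho v\|\le\eta$ for some real $\rho$. The plan is to show that $A$ is large on diagrams with many rows and small on near-eigenvectors. A bounded power of $T$ will then turn any nonzero $h\ge0$ into a multiple of a near-eigenvector.

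\begin{lemma}\label{lem:rows}
If $r\ge cn$, then $\langle v,Av\rangle\ge\dfrac8{m!}\|v-\Pi_rv\|^2$ for every $v$.
\end{lemma}

\begin{proof}
Let $\lambda$ have $\ell>r$ rows. By (R2), some unit vector $w\in V_\lambda$ is alternating on a set $B$ of size $\ell$. We have $A_Iw=w$ for $I\subset B$, and $\langle w,A_Iw\rangle\ge0$ for all $I$. So the scalar by which $A$ acts on $V_\lambda$ is
\[
\langle w,Aw\rangle\ge\binom\ell m\Big/\binom nm\ge\Big(\frac{\ell-m}n\Big)^m\ge(c/2)^m\ge\frac8{m!}.
\]
On the remaining components the scalar is nonnegative.
\end{proof}

\subsection{Near-eigenvectors}

The next lemma says that a near-eigenvector is locally almost proportional to each of its translates. It is an approximate form of the uniqueness argument in the Perron--Frobenius theorem. Comparing an eigenfunction with its translates is the idea behind the Choquet--Deny theorem.

\begin{lemma}\label{lem:flux}
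Let $v$ be a near-eigenvector, let $g\in\Sym_n$, and put $u=R_gv$ and
\[
\Delta(g,\tau)=\sum_\sigma|u(\sigma)v(\sigma\tau)-u(\sigma\tau)v(\sigma)|.
\]
Then $\sum_\tau\mu(\tau)\Delta(g,\tau)\le4\sqrt\eta$.
\end{lemma}

\begin{proof}
Since $T$ commutes with $R_g$, we have $\|Tu-\rho u\|\le\eta$ with the same $\rho$ as for $v$. Put $z=u+v$ and $\theta=u/z\in[0,1]$, with $\theta=0$ where $z=0$. Define
\[
J(\sigma,\sigma')=u(\sigma)v(\sigma')-u(\sigma')v(\sigma)
=z(\sigma)z(\sigma')\big(\theta(\sigma)-\theta(\sigma')\big).
\]
The function $\sigma\mapsto\sum_\tau\mu(\tau)J(\sigma,\sigma\tau)$ equals $u(Tv-\rho v)-v(Tu-\rho u)$, so its $\ell^1$ norm is at most $2\eta$. Since $J$ is antisymmetric and $\mu$ is symmetric,
\[
\sum_{\sigma,\tau}\mu(\tau)z(\sigma)z(\sigma\tau)\big(\theta(\sigma)-\theta(\sigma\tau)\big)^2
=2\sum_\sigma\theta(\sigma)\sum_\tau\mu(\tau)J(\sigma,\sigma\tau)\le4\eta .
\]
Also $\sum_{\sigma,\tau}\mu(\tau)z(\sigma)z(\sigma\tau)=\langle z,Tz\rangle\le4$. The Cauchy--Schwarz inequality now gives
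\[
\sum_{\sigma,\tau}\mu(\tau)|J(\sigma,\sigma\tau)|\le\sqrt{4\cdot4\eta}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:small}
Every near-eigenvector $v$ satisfies $\langle v,Av\rangle\le4/m!$.
\end{lemma}

\begin{proof}
Let $\Sigma$ be a random permutation with mass function $v^2$. Let $i_1,\dots,i_n$ be a uniformly random ordering of $[n]$, and put $B_j=\{i_1,\dots,i_j\}$. In this proof, $\E$ averages over the ordering only, and the Shannon entropies $H$ are computed with the ordering fixed.

\medskip\noindent\emph{Step 1: conditioning makes $m$ coordinates nearly independent.}
This is the pinning argument of~\cite{Mon,RT}, in the form for total correlation used in~\cite{MR}. Put
\[
e_j=\E\,H\big(\Sigma(i_1)\,\big|\,\Sigma|_{B_j^c}\big).
\]
These numbers are nondecreasing in $j$, and $0\le e_j\le\log j$. So some $j\in\{2m,3m,\dots,(N+1)m\}$ satisfies $e_j-e_{j-m}\le(\log b)/N$. Fix this $j$, and put
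\[
I=B_m,\qquad B=B_j,\qquad C=B\setminus I.
\]
Let $\pi$ be the mass function of $\Sigma|_{B^c}$. For $\pi(z)>0$, let $p_z$ be the conditional mass function of $\Sigma|_I$ on $[n]^I$ given $\Sigma|_{B^c}=z$. Let $q_z$ be the product of the $m$ marginals of $p_z$. The averaged relative entropy is
\[
\kappa:=\sum_z\pi(z)\,\mathrm{KL}(p_z\,\|\,q_z)
=\sum_{i\in I}H\big(\Sigma(i)\,\big|\,\Sigma|_{B^c}\big)-H\big(\Sigma|_I\,\big|\,\Sigma|_{B^c}\big).
\]
By the chain rule and the symmetry of the ordering,
\begin{equation}\label{eq:pin}
\E\kappa=me_j-(e_j+e_{j-1}+\dots+e_{j-m+1})\le m(e_j-e_{j-m})\le\frac{m\log b}N .
\end{equation}

\medskip\noindent\emph{Step 2: the square root of a product law has a small alternating part.}
Put $w=\sqrt{M_C(v^2)}$. A coset $\sigma\Sym_C$ is determined by $y=\sigma|_I$ and $z=\sigma|_{B^c}$, and on it $w^2=\pi(z)p_z(y)/|C|!$. Hence
\[
\|A_Iw\|^2=\sum_z\pi(z)\,\|\mathcal A\sqrt{p_z}\|^2,
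\]
where $\mathcal A$ is the orthogonal projection of $\ell^2([n]^I)$ onto the antisymmetric functions.

The function $\sqrt{q_z}$ is a tensor product of $m$ unit vectors. So $m!\,\|\mathcal A\sqrt{q_z}\|^2$ is their Gram determinant, which is at most $1$ by Hadamard's inequality. We also have the standard bound $\|\sqrt{p_z}-\sqrt{q_z}\|^2\le\mathrm{KL}(p_z\,\|\,q_z)$. Therefore $\|A_Iw\|^2\le2/m!+2\kappa$. By \eqref{eq:const} and \eqref{eq:pin},
\begin{equation}\label{eq:w}
\E\|A_Iw\|^2\le\frac3{m!}.
\end{equation}

\medskip\noindent\emph{Step 3: comparison of $v$ with $w$.}
Let $g\in\Sym_I$ and $u=R_gv$. Since $g$ commutes with $\Sym_C$, we have $R_gw=\sqrt{M_C(u^2)}$. Write $u_F$ and $v_F$ for the restrictions to a coset $F=\sigma\Sym_C$. Then
\[
\langle w,R_gw\rangle-\langle v,R_gv\rangle=\sum_F\big(\|u_F\|\|v_F\|-\langle u_F,v_F\rangle\big).
\]
Each term is nonnegative. Because $\langle u_F,v_F\rangle\ge0$, it is at most
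\[
\big(\|u_F\|^2\|v_F\|^2-\langle u_F,v_F\rangle^2\big)^{1/2}
\le\sum_{\sigma,\sigma'\in F}|u(\sigma)v(\sigma')-u(\sigma')v(\sigma)|,
\]
where the last inequality follows from Lagrange's identity. Summing over $F$ gives
\[
|\langle w,R_gw\rangle-\langle v,R_gv\rangle|\le\sum_{\tau\in\Sym_C}\Delta(g,\tau).
\]
Now $\|A_Iv\|^2=\frac1{m!}\sum_{g\in\Sym_I}\sgn(g)\langle v,R_gv\rangle$, and likewise for $w$. Hence
\begin{equation}\label{eq:compare}
\|A_Iv\|^2\le\|A_Iw\|^2+\frac1{m!}\sum_{g\in\Sym_I}\sum_{\tau\in\Sym_C}\Delta(g,\tau).
\end{equation}

Fix $I$ and $g\in\Sym_I$. Given $I$, the set $C$ is a uniform subset of $I^c$ of size $j-m\le b$. Enlarging it to a uniform $b$-subset of $I^c$ can only increase the inner sum in \eqref{eq:compare}. A uniform $b$-subset of $[n]$ avoids $I$ with probability at least $1-mb/n\ge1/2$. So, by the definition of $\mu$ and Lemma~\ref{lem:flux},
\[
\E\Big[\sum_{\tau\in\Sym_C}\Delta(g,\tau)\,\Big|\,I\Big]
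\le2\,b!\sum_\tau\mu(\tau)\Delta(g,\tau)\le8\,b!\sqrt\eta=\frac1{m!}.
\]
Together with \eqref{eq:w} and \eqref{eq:compare}, this gives $\langle v,Av\rangle=\E\|A_Iv\|^2\le4/m!$.
\end{proof}

\subsection{Completing the proofs}

\begin{proof}[Proof of Theorem~\ref{thm:fourier}]
By Lemmas~\ref{lem:rows} and~\ref{lem:small}, every near-eigenvector $v$ satisfies $\|v-\Pi_rv\|^2\le1/2$. Equivalently,
\begin{equation}\label{eq:half}
\|\Pi_rv\|^2\ge1/2 .
\end{equation}

Let $h\ge0$ be nonzero. Since $\mu(\mathrm{id})=1/b!$, we have $T^lh\ge(b!)^{-l}h$ pointwise for every $l\ge0$. So the numbers $a_l=\langle h,T^lh\rangle$ are positive. They are the moments of a measure on $[0,1]$, because $T$ is a positive semidefinite contraction. By the Cauchy--Schwarz inequality, the ratios $\rho_l=a_{l+1}/a_l\in(0,1]$ are nondecreasing. The nonnegative unit vector $v_l=T^lh/\|T^lh\|$ satisfies
\[
\|Tv_l-\rho_{2l}v_l\|^2=\frac{a_{2l+2}}{a_{2l}}-\rho_{2l}^2
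=\rho_{2l}(\rho_{2l+1}-\rho_{2l})\le\rho_{2l+1}-\rho_{2l}.
\]
The right-hand sides have sum at most $1$. So $v_l$ is a near-eigenvector for some integer $0\le l\le\eta^{-2}$. Since $T$ is a contraction that commutes with $\Pi_r$, \eqref{eq:half} gives
\[
\|\Pi_rh\|^2\ge\|\Pi_rT^lh\|^2\ge\tfrac12\|T^lh\|^2\ge\tfrac12(b!)^{-2l}\|h\|^2 .
\]
We may therefore take $K_0(c)=\max\{n_0!,\ 2(b!)^{2/\eta^2}\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Put $K(c)=\max\{\lceil4/c\rceil!,\,K_0(c/4)\}\ge2$. We claim that every $k$-color exchangeable sequence with $k\ge cn$ satisfies
\begin{equation}\label{eq:claim}
\int_{\{t\le k/2\}}h^2\,d\bar P\le K(c).
\end{equation}
If $k<4$, then $n<4/c$, and the claim follows from $\int h^2\,d\bar P\le n!$.

Let $k\ge4$. By Fact~\ref{fact:finite}, we may take $S$ finite. On a cell of positive $\bar P$-measure with $t\le k/2$, we have
\[
k-t-1\ge k/4\ge\max\{1,cs/4\}.
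\]
By Lemma~\ref{lem:cell} and Theorem~\ref{thm:fourier}, the average of $h^2$ over the cell is at most $K_0(c/4)$ if $s\ge1$, and it equals $1$ if $s=0$. This proves \eqref{eq:claim}.

The event $\{t\le k/2\}$ is invariant under permutations. Under the hypothesis of the theorem, it therefore has $\bar P$-measure one. This gives the bound on $\int h^2\,d\bar P$, and Fact~\ref{fact:chi} gives the bound on $d(\xi)$.

Finally, if $k_n/n\to0$, then $D^*(n,k_n)\to1$ by Theorem~\ref{thm:bounds}(b). Otherwise there is $c>0$ with $k_n\ge cn$ for infinitely many $n$, and for these $D^*(n,k_n)\le1-1/K(c)$.
\end{proof}

\section{Conclusion and open questions}

Two-color exchangeability is compatible with the largest distance from exchangeability that any sequence can have. For sequences without ties, the distance stays bounded away from $1$ exactly when the number of colors is at least a fixed fraction of the length.

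With arbitrary ties we have not located the threshold. Theorem~\ref{thm:bounds} shows that $D(n,k)\to1$ when $k/n\to0$, and that $D(n,k)$ stays bounded away from $1$ when $k/n\to c>1/2$. We do not know whether the latter holds for $0<c\le1/2$. The obstacle is that Lemma~\ref{lem:cell} spends one color on each repeated value.

The constant $K(c)$ given by our proof is very large, while the example of Section~\ref{sec:gauss} only forces $K(c)\ge2^{\lfloor1/c\rfloor}$. We do not know whether a bound exponential in $1/c$ holds.

\begin{thebibliography}{99}

\bibitem{Bie} J. Bierbrauer, Bounds on orthogonal arrays and resilient functions, \emph{J. Combin. Des.} 3 (1995), 179--183.

\bibitem{BS} M. Bladt and D. Shaiderman, Characterisation of exchangeable sequences through empirical distributions, arXiv:1903.07861. Numbering as cited in~\cite{Tri}.

\bibitem{Dia} P. Diaconis, \emph{Group Representations in Probability and Statistics}, Institute of Mathematical Statistics, 1988.

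\bibitem{FDF} D. G. Fon-Der-Flaass, A bound on correlation immunity, \emph{Sib. \`Elektron. Mat. Izv.} 4 (2007), 133--135.

\bibitem{Fri} J. Friedman, On the bit extraction problem, \emph{Proc. 33rd IEEE Symposium on Foundations of Computer Science} (1992), 314--319.

\bibitem{Kal} O. Kallenberg, \emph{Probabilistic Symmetries and Invariance Principles}, Springer, 2005.

\bibitem{Kha} A. V. Khalyavin, Estimates of the capacity of orthogonal arrays of large strength, \emph{Vestnik Moskov. Univ. Ser. 1 Mat. Mekh.} (2010), no. 3, 49--51.

\bibitem{MR} P. Manurangsi and P. Raghavendra, A birthday repetition theorem and complexity of approximating dense CSPs, \emph{Proc. ICALP} (2017).

\bibitem{MS} W. J. Martin and B. E. Sagan, A new notion of transitivity for groups and sets of permutations, \emph{J. London Math. Soc.} 73 (2006), 1--13.

\bibitem{Mon} A. Montanari, Estimating random variables from random sparse observations, \emph{European Trans. Telecommun.} 19 (2008), 385--403.

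\bibitem{RT} P. Raghavendra and N. Tan, Approximating CSPs with global cardinality constraints using SDP hierarchies, \emph{Proc. ACM--SIAM Symposium on Discrete Algorithms} (2012).

\bibitem{Sag} B. E. Sagan, \emph{The Symmetric Group}, 2nd ed., Springer, 2001.

\bibitem{Tri} R. Tripathi, Two-color exchangeability does not imply exchangeability, arXiv:2310.01750 (2023).

\end{thebibliography}

\end{document}
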